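# An Iterated-Logarithm Price for Adaptive Active Learning with Smooth Decision Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what it costs an active learner not to know the smoothness of the decision boundary. Locatelli, Carpentier and Kpotufe gave an adaptive strategy whose excess risk is optimal, over a broad family of marginal distributions, up to a factor $\log^3 n$ in the label budget $n$. We show that for every noise exponent $\kappa>1$ the right factor on this family is $\log\log n$. No strategy does better, and a strategy that is given no distributional parameter attains it.

The upper bound also holds in expectation, where strategies that fix their search lines in advance lose a factor $\log n$. Active sampling therefore reduces Lepski's logarithmic penalty to an iterated logarithm, but cannot remove it.

## 1 Introduction

An active learner chooses the points at which it observes labels, in the hope of needing fewer of them. The standard nonparametric model in which this hope is realized is that of Castro and Nowak [4]. The two classes in $[0,1]^d$ are separated by the graph of an $\alpha$-Hölder function, and an exponent $\kappa$ measures the label noise near this graph. With $n$ labels, the boundary can be located to within roughly $n^{-\beta}$, where

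$$\beta=\beta(\alpha)=\frac{\alpha}{2\alpha(\kappa-1)+d-1}.$$

Locatelli, Carpentier and Kpotufe [11] obtained this rate without knowledge of $\alpha$ or $\kappa$, given the Hölder constant. They also replaced the uniform marginal of [4] by a much weaker condition: a band of width $s$ around the boundary carries excess risk $O(s^{\kappa'})$. Their strategy never looks at the marginal, and its excess risk is of order $(\log^3(n/\delta)/n)^{\beta\kappa'}$ with probability $1-2\delta$. Their lower bound is $n^{-\beta\kappa'}$, for $\kappa'>\kappa-1$. To our knowledge these are still the best bounds for this family, and they leave open whether adaptation has any cost.

We show that it does, and we identify the cost. The optimal adaptive guarantee is

$$\Big(\frac{\log\log n+\log(1/\delta)}{n}\Big)^{\beta\kappa'}.$$

Writing the expected excess risk as $(\phi/n)^{\beta\kappa'}$, our results are as follows.

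| Strategy | Factor $\phi$ | Reference |
|---|---|---|
| Parameters known | $1$ suffices | Proposition 1 |
| $\alpha$ unknown | $\log\log n$ is necessary and sufficient | Theorem 2, Corollary 1 |
| $\alpha$ unknown, search lines fixed in advance | $\log n$ is necessary | Theorem 4 |

**Relation to earlier ideas.** A marginal may concentrate anywhere, so the problem is close to estimating the boundary at a point that the learner is not told. For fixed designs, pointwise adaptation in expectation costs a logarithm [9, 2]; see [12] for a recent account. The reason is that false detections of a narrow bump must be polynomially rare. Sequential design does not improve the polynomial rates over Hölder classes [5, 3]. It does break this argument, because a suspected bump can be examined again, as in distilled sensing [8]. Our strategy screens all scales with one shared set of labels and re-examines the few suspicious cells. Multiscale background sampling followed by focused queries also appears in [6].

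For the lower bound we hide a single bump at a random scale. Mixing over scales is the classical source of $\log\log n$ in adaptive testing with a passive design [13, 1]. An active learner, however, can move its budget to wherever the likelihood ratio starts to grow. We handle this by stopping the experiment once the query density above a point becomes large at some scale. A maximal inequality shows that at most points this is unlikely to happen.

## 2 Setting

We work in the membership query model of [11], under the assumptions made there.

### 2.1 The Active Learning Setting

**Binary classification.** Let $D=d-1\ge1$, and write points of $[0,1]^d$ as $(x,t)\in[0,1]^D\times[0,1]$. A problem consists of a marginal $\mathbb P_X$ and a regression function $\eta$. The Bayes classifier is $f^*=\mathbf 1\{\eta\ge1/2\}$, and the excess risk of a classifier $f$ is

$$\mathcal E(f)=\int_{\{f\ne f^*\}}|2\eta-1|\,d\mathbb P_X .$$

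**Active sampling.** A strategy, possibly randomized, queries at most $n$ points one after another. A query at $(x,t)$ returns an independent label $Y\sim\mathrm{Bernoulli}(\eta(x,t))$. The strategy then outputs a classifier $\hat f$. It is not given $\mathbb P_X$ unless we say so.

### 2.2 The Nonparametric Setting

Let $\Sigma(\lambda,\alpha)$, for $\lambda\ge1$, be the following set of functions $g:[0,1]^D\to[0,1]$. For every $\alpha'\in(0,\alpha]$ and all $x,y$, the Taylor polynomial of $g$ at $y$, of the largest degree strictly below $\alpha'$, approximates $g(x)$ to within $\lambda\|x-y\|_\infty^{\alpha'}$.

**Assumption 1 (smooth boundary).** $\{\eta\ge1/2\}=\{t\ge g(x)\}$ for some $g\in\Sigma(\lambda,\alpha)$.

**Assumption 2 (geometric noise condition).** $|\eta(x,t)-1/2|\ge c\,|t-g(x)|^{\kappa-1}$ everywhere.

**Assumption 3 (risk near the boundary).** $\int_{\{|t-g(x)|\le s\}}|2\eta-1|\,d\mathbb P_X\le C_0s^{\kappa'}$ for all $s\le\Delta_0$.

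The first two assumptions define the class $\mathcal P(\alpha,\kappa)$, and all three define $\mathcal P(\alpha,\kappa,\kappa')$. We take $\kappa>1$, $c\le1/2$ and $\Delta_0\le1/4$. Throughout,

$$\nu=\kappa-1,\qquad L=\log n,\qquad \delta\in[e^{-L^2},1/4],\qquad \ell=\log\frac L\delta,\qquad \Delta=\lambda^{D\beta/\alpha}\Big(\frac\ell n\Big)^{\beta}.$$

All results are for $n$ large enough. Neither the threshold on $n$ nor the constants depend on $\delta$ or on the problem within its class. Both are uniform over $\alpha$ and $\kappa'$ in compact subsets of $(0,\infty)$. The value of $C$ may change from line to line.

## 3 Main Results

### 3.1 Adaptive Algorithm

The bias of an estimate cannot be verified from data, but the cost of a procedure can. We therefore use a Subroutine that flags its own large errors however it is tuned, so that a poor choice of resolution shows up as a large number of flags. The meta-procedure finds the most ambitious tuning that raises few flags, and then repairs the flagged region.

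Set $m=\lceil\sqrt L\rceil$, $R=\lceil\sqrt{\log L}\rceil$ and $u=20\ell$. Let $J$ be the largest integer with $2^{JD}\le n/8$. A *cell* of depth $k$ is a dyadic subcube of $[0,1]^D$ of side $2^{-k}$, and a *block* is a cell of depth $m$.

A *candidate* $(j,\epsilon,\tau)$ consists of a depth $2m\le j\le J$, a precision $\epsilon$ and a tolerance $\tau\ge\epsilon$. Both $\epsilon$ and $\tau$ lie in $G=\{2^{-s}:s\in\mathbb N,\ 1\le s\le L^2\}$.

Given a candidate and a block, the Subroutine (Algorithm 2) returns an estimate $h$ on the block and a set of flagged cells. The line-search (Algorithm 3) returns a threshold estimate $T$ and a width $w$. Section 4.1 attaches to each cell $Q$ a few points, called its *nodes*, and a polynomial $P_Q$ computed from threshold estimates at these nodes.

**Algorithm 1 (pilot, screen and repair).** Input: $n,\delta$.

1. For each candidate, run the Subroutine on $\lceil L^{19}\rceil$ independent uniformly random blocks. Keep the candidate if flagged cells cover on average at most a fraction $2L^{-8}$ of the block. Select a kept candidate with the smallest $\tau$.
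2. Run the Subroutine with this candidate on every block, using fresh labels. Set $\hat g=h$.
3. For $k=2m,\dots,J$ in this order, and for each cell $Q$ of depth $k$ contained in a flagged cell:
   - at each node of $Q$, run a line-search with confidence parameter $2L^3$, precision $\min G$ and budget $L^4n2^{-kD}$;
   - compute $P_Q$ from the results, and let $w_Q$ be the largest width returned;
   - for $x\in Q$, replace $\hat g(x)$ by its projection on $[P_Q(x)-Rw_Q,\ P_Q(x)+Rw_Q]$.
4. Clip $\hat g$ to $[0,1]$. Output $\hat g$ and $\hat f=\mathbf 1\{t\ge\hat g(x)\}$.

If no candidate is kept, or if the budget $n$ is about to be exceeded, the algorithm stops with $\hat g\equiv1/2$.

### 3.2 Upper and Lower Bounds

**Theorem 1.** *Let $\alpha>0$ and $\kappa>1$. On any problem in $\mathcal P(\alpha,\kappa)$, for every cell $Q$ of depth $J$ and every integer $i\ge1$, Algorithm 1 satisfies*

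$$\mathbb P\Big(\sup_{Q}|\hat g-g|>C\,2^i\Delta\Big)\le(\delta/L)^i+e^{-L^3},$$

*where $C$ does not depend on $\lambda$.*

**Corollary 1.** *For every $p>0$ we have $\sup_x\mathbb E|\hat g(x)-g(x)|^p\le C_p\Delta^p$. On $\mathcal P(\alpha,\kappa,\kappa')$, the bound*

$$\mathcal E(\hat f)\le C\lambda^{\frac{\kappa'(d-1)}{2\alpha(\kappa-1)+d-1}}\Big(\frac{\log\log n+\log(1/\delta)}{n}\Big)^{\frac{\alpha\kappa'}{2\alpha(\kappa-1)+d-1}}$$

*holds with probability at least $1-\delta$, and also in expectation.*

With $\delta=1/4$, a single strategy has expected excess risk $O((\log\log n/n)^{\beta\kappa'})$ on all these classes. Unlike the strategy of [11], it does not need $\lambda$.

For $\delta\ge ne^{-L^2}$, we can also run the algorithm with $\delta/n$ and take a union bound over the cells. This replaces $\log^3(n/\delta)$ by $\log(n/\delta)$ in the sup-norm bound of [11, Theorem 1].

**Example (regression with sequential design).** Suppose that a query at $x$ returns $Z=g(x)+\mathcal N(0,1)$. The labels $\mathbf 1\{Z\le t\}$ satisfy Assumption 2 with $\kappa=2$ and $c=1/5$. Hence one sequential design achieves

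$$\sup_x\mathbb E|\hat g(x)-g(x)|^2\le C(\log\log n/n)^{2\alpha/(2\alpha+D)}$$

for all $\alpha$. With an equispaced design, the same statement requires $\log n$ in place of $\log\log n$ [9, 2].

When the parameters are known, even the iterated logarithm is unnecessary.

**Proposition 1.** *There is a strategy, depending on $\alpha,\kappa,c$, such that $\mathbb E\,\mathcal E(\hat f)\le Cn^{-\beta\kappa'}$ on $\mathcal P(\alpha,\kappa,\kappa')$.*

The gap between Proposition 1 and Corollary 1 cannot be closed. This is so even if $\alpha$ is the only unknown parameter and lies in an arbitrarily short known interval.

**Theorem 2 (Adaptive Lower Bound).** *Fix $\kappa>1$, $\kappa'>0$ and $0<\alpha_-<\alpha_+$. There is $c'>0$ with the following property. For every $\delta\in[e^{-L^2},1/4]$ and every strategy, there are $\alpha\in[\alpha_-,\alpha_+]$ and a problem in $\mathcal P(\alpha,\kappa,\kappa')$ on which*

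$$\mathbb P\Big(\mathcal E(\hat f)\ge c'\Big(\frac{\log\log n+\log(1/\delta)}n\Big)^{\beta(\alpha)\kappa'}\Big)>\delta .$$

Taking $\delta=1/4$ gives the matching bound in expectation. The proof shows three further facts.

- The same bound, with exponent $\beta(\alpha)$, holds for $|\hat g(x)-g(x)|$ at some point $x$.
- If $\kappa'\ge\kappa-1$, the hard problems satisfy the two-sided noise condition of [4].
- If $\kappa'>\kappa-1$, the bound still holds when the learner also receives $n^A$ unlabeled points, for any $A<(\kappa'-\kappa+1)\beta(\alpha_-)$.

In the plane, the price remains even when the marginal is known exactly.

**Theorem 3 (Known Marginal).** *Let $d=2$, and let $\mathbb P_X$ be uniform on $[0,1]\times\{1/2\}$. Fix $\kappa>1$, $0<\alpha_-<\alpha_+$ and a large enough $C_0$. For every strategy there are $\alpha\in[\alpha_-,\alpha_+]$ and a problem with this marginal in $\mathcal P(\alpha,\kappa,\kappa')$, where $\kappa'=\kappa-1+1/\alpha$, on which*

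$$\mathbb P\big(\mathcal E(\hat f)\ge c'(\log\log n/n)^{\beta(\alpha)\kappa'}\big)\ge1/3 .$$

Finally, Corollary 1 requires choosing the search lines from the data.

**Theorem 4 (Fixed Lines).** *Fix $\kappa'\ge\kappa-1>0$ and $0<\alpha_-<\alpha_+$. Consider a strategy whose horizontal coordinates $x_1,\dots,x_n$ are fixed in advance, while its vertical coordinates may be adaptive. For some $\alpha\in\{\alpha_-,\alpha_+\}$ and some problem in $\mathcal P(\alpha,\kappa,\kappa')$,*

$$\mathbb E\,\mathcal E(\hat f)\ge c'(\log n/n)^{\beta(\alpha)\kappa'}.$$

## 4 Analysis

### 4.1 A Screening Procedure for the Boundary Fragment Class

We first need an interpolation scheme that works for all $\alpha$ at once. Let $Q$ have depth $k\ge2m$. For $1\le r\le R$, let $Q^r$ be the closure of its ancestor of depth $k-r^3$. Since $R^3\le m$, this ancestor lies in the same block as $Q$.

Let $I_r$ be tensor-product Lagrange interpolation, of degree $r$ in each coordinate, at the $(r+1)^D$ equispaced points of $Q^r$. These points, for all $r$, are the nodes of $Q$. There are at most $R(R+1)^D\le L$ of them. Given values $T$ at the nodes, define

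$$H_{R+1}=0,\qquad H_r=H_{r+1}+I_r(T-H_{r+1}),\qquad P_Q=H_1 .$$

Write $b_k=\lambda2^{-k\alpha}$ and $a=\lceil\alpha\rceil+1$.

**Proposition 2.** *There is $C_1=C_1(a,D)\ge1$ such that, if $R\ge a$ and $|T-g|\le\xi$ at all nodes of $Q$, then:*

1. *$|P_Q-g|\le C_1(b_k+\xi)$ on $Q$;*
2. *on each cell $Q'\subset Q$ of depth $k'$, the function $P_Q-g$ is within $C_1(b_{k'}+\xi)$ of a polynomial of total degree less than $a$.*

**Algorithm 2 (Subroutine).** Input: a block and a candidate $(j,\epsilon,\tau)$. All cells below lie in this block.

1. *Fit.* At each point that is a node of a cell of depth in $[2m,j]$, run a line-search with confidence parameter $u$, precision $\epsilon$ and budget $n2^{-jD}/16$. Call such a cell *fitted* if all its nodes return $w=\epsilon$, and flag it otherwise. Let $h(x)=P_Q(x)$, where $Q$ is the deepest fitted cell containing $x$. If there is none, let $h(x)=1/2$.
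2. *Screen.* At the center $x$ of each cell of depth $J$, request labels $Y^\pm$ at $(x,h(x)\pm\tau)$. Put $V^+=1-2Y^+$ and $V^-=2Y^--1$. A cell of depth at most $J$ containing $p$ centers raises an *alarm* if the sum of $V^+$, or of $V^-$, over these centers is at least $\sqrt{2pu}$. Flag each cell of depth $k\in[j,J]$ that contains a cell of depth at most $k+R$ raising an alarm.

Let $j^*$ be the smallest depth with $b_{j^*}\le\Delta$.

**Theorem 5.** *Algorithm 2 uses at most $2^{-mD}n/2$ labels per block. When it is run on every block of a problem in $\mathcal P(\alpha,\kappa)$, the following hold.*

1. *(Few flags.) For some candidate $(j^*,\epsilon^*,\tau^*)$ with $\tau^*\le C\Delta$, each point lies in a flagged cell with probability at most $L^{-8}$.*
2. *(Large errors are flagged.) There is a constant $C_3$ with the following property. Take any candidate, any cell $Q$ of depth $J$, and any $i\ge1$ with $C_32^i\Delta\le1$. With probability at least $1-e^{-i\ell}$, either $Q$ has a flagged ancestor of depth at most $j^*$, or $\sup_Q|h-g|\le C_32^i(\tau+\Delta)$.*

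### 4.2 Learning One-Dimensional Thresholds

We answer queries with $t<0$ by $0$ and queries with $t>1$ by $1$. Then, for every real $t$ and every $0<y\le1$,

$$\pm(t-g(x))\ge y\quad\Longrightarrow\quad\pm\mathbb E[2Y-1]\ge2cy^\nu. \tag{1}$$

The line-search is a variant of the sequential bisection of [14, 11]. The difference is that each stage certifies both endpoints again, with fresh labels.

**Algorithm 3 (line-search).** Input: a point $x$, a confidence parameter $v\ge1$, a precision $\epsilon=2^{-S}\in G$ and a budget $N\le n$. Set $T_0=1/2$. For $s=1,\dots,S$:

1. Query the seven points $(x,z_e)$ in rounds, where $z_e=T_{s-1}+e2^{-s}$ for $e=-3,\dots,3$. Let $W_e$ be the sum of $2Y-1$ at $z_e$.
2. After $p=1,2,4,\dots$ rounds, check whether some $|e|\le2$ has $W_{e-1}\le-\sqrt{2pv}$ and $W_{e+1}\ge\sqrt{2pv}$. If so, set $T_s=z_e$ and end the stage.

Stop before exceeding $N$ labels. Return $T=T_s$ and $w=2^{-s}$ for the last completed stage $s\ge0$.

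**Theorem 6.** *Let $q=28Le^{-v}$. There is $C_2=C_2(\kappa,c)$ such that:*

1. *With probability at least $1-L^2q$, we have $|T-g(x)|\le w$, and $w\le y$ for every $y\in G$ with $y\ge\epsilon$ and $C_2vy^{-2\nu}\le N$.*
2. *For every $i\ge1$, $\ \mathbb P\big(w=\epsilon,\ |T-g(x)|>2^{i+1}\epsilon\big)\le q^i$.*

### 4.3 Remarks on the Subroutines

The aggregation scheme of [10, 11] gives each guess of $\alpha$ its own share of the budget. Here the same screening labels serve every scale.

The tests only need false alarm probability $L^{-O(1)}$, because a false alarm costs labels and does not harm accuracy. This is where $\log\log n$ comes from. The flagged region is so small that the repair can afford to be wasteful by powers of $L$. Its successive projections are a form of the intersection-of-intervals rule of [7].

## Conclusion

Under the assumptions of [11] with $\kappa>1$, adapting to the smoothness of the boundary costs exactly a factor $\log\log n$ in the label budget, both in probability and in expectation. The upper bound needs very large $n$: it establishes the optimal rate and is not a practical method. We have not treated $\kappa=1$. Our lower bounds use non-uniform marginals, and we leave open whether the price persists for known marginals when $d\ge3$.

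## References

1. T. Armstrong. Adaptive testing on a regression function at a point. *Ann. Statist.*, 2015.
2. L. Brown and M. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, 1996.
3. A. Bull. Spatially-adaptive sensing in nonparametric regression. *Ann. Statist.*, 2013.
4. R. Castro and R. Nowak. Minimax bounds for active learning. *IEEE Trans. Inform. Theory*, 2008.
5. R. Castro, R. Willett and R. Nowak. Faster rates in regression via active learning. *NIPS*, 2005.
6. S. Dasgupta and Y. Freund. Active learning using region-based sampling. arXiv:2303.02721, 2023.
7. A. Goldenshluger and A. Nemirovski. On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.*, 1997.
8. J. Haupt, R. Castro and R. Nowak. Distilled sensing: adaptive sampling for sparse detection and estimation. *IEEE Trans. Inform. Theory*, 2011.
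9. O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1990.
10. A. Locatelli, A. Carpentier and S. Kpotufe. Adaptivity to noise parameters in nonparametric active learning. *COLT*, 2017.
11. A. Locatelli, A. Carpentier and S. Kpotufe. An adaptive strategy for active learning with smooth decision boundary. *ALT*, 2018. arXiv:1711.09294.
12. I. F. Shihab and A. B. Habib. The cost of adaptivity: matching lower bounds across learning problems. arXiv:2608.08826, 2026.
13. V. Spokoiny. Adaptive hypothesis testing using wavelets. *Ann. Statist.*, 1996.
14. S. Yan, K. Chaudhuri and T. Javidi. Active learning from imperfect labelers. *NIPS*, 2016.

## Appendix A. Proofs

We use two standard inequalities repeatedly.

- *Hoeffding.* A sum of $p$ independent variables in $[-1,1]$ exceeds its mean by $y$ or more with probability at most $e^{-y^2/(2p)}$.
- *Markov's polynomial inequality.* A polynomial $\pi$ of degree at most $r$ on an interval of length $s$ satisfies $\|\pi'\|_\infty\le2r^2\|\pi\|_\infty/s$.

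For large $n$ we have $J+1\le2L$, $2^{RD+1}\le L$ and $R\ge\max(a,C_1)$.

### A.1 Proof of Theorem 6

At the start of a stage, draw $n$ labels in advance at each of the seven points. Call the stage *good* if $|W_e-\mathbb EW_e|<\sqrt{2pv}$ for all $e$ and all powers of two $p\le n$. Given the past, a stage is bad with probability at most $7\cdot2L\cdot2e^{-v}=q$.

Suppose a good stage $s$ ends with $T_s=z_e$. Then $\mathbb EW_{e-1}<0<\mathbb EW_{e+1}$, so

$$|T_s-g(x)|\le2^{-s}, \tag{2}$$

whatever happened at earlier stages. Inequality (2) also holds for $s=0$.

**Part 1.** With probability at least $1-L^2q$, all started stages are good. By (2) for stage $s-1$, some $|e|\le2$ has $|z_e-g(x)|\le2^{-s-1}$. The points $z_{e-1}$ and $z_{e+1}$ then lie on opposite sides of $g(x)$, each at distance at least $2^{-s-1}$.

By (1), the stage ends at the latest at the first power of two $p\ge2vc^{-2}4^{(s+1)\nu}$. Summing a geometric series, stages $1,\dots,s$ need at most $C_2v4^{s\nu}$ labels in total.

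**Part 2.** We always have $|T_s-T_{s-1}|\le2^{1-s}$, and hence $|T_S-T_s|\le2^{1-s}$. If (2) holds for some $s\ge S-i+1$, then $|T_S-g(x)|\le3\cdot2^{-s}\le2^{i+1}\epsilon$. The event in question therefore requires that $i\le S$ and that the last $i$ stages are all bad. This has probability at most $q^i$. ∎

### A.2 Proof of Proposition 2

The $i$-th Lagrange basis polynomial for the nodes $0,\dots,r$ is bounded by $\binom ri$ on $[0,r]$. Hence $I_r$ has sup-norm operator norm at most $2^{rD}$.

Let $s_r=2^{r^3-k}$ be the side of $Q^r$. Let $M_r$ be the largest absolute value on $Q^r$ of a partial derivative of $H_r$ of order $a$, with $M_{R+1}=0$.

Take $r\ge a$. By Taylor's theorem, on $Q^r$ the function $g-H_{r+1}$ is within $\lambda s_r^\alpha+CM_{r+1}s_r^a$ of a polynomial $\pi$ of total degree less than $a$. Put

$$B_r=\lambda s_r^\alpha+CM_{r+1}s_r^a+\xi.$$

Since $I_r\pi=\pi$, we have on $Q^r$

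$$|I_r(T-H_{r+1})-\pi|\le2^{rD}B_r,\qquad |H_r-g|\le2^{rD+1}B_r. \tag{3}$$

The derivatives of order $a$ of $\pi$ vanish. Markov's polynomial inequality and $a-\alpha\ge1$ therefore give

$$M_r\le M_{r+1}+(2r^2/s_r)^a2^{rD}B_r\le C^r\big(M_{r+1}+2^{-r^3}2^{ka}(b_k+\xi)\big).$$

Iterate this inequality and use $\sum_rC^{r^2}2^{-r^3}<\infty$. We obtain $M_r\le C2^{ka}(b_k+\xi)$ for all $r\ge a$, with $C$ independent of $R$. In particular $B_a\le C(b_k+\xi)$, and (3) gives $|H_a-g|\le C(b_k+\xi)$ on $Q^a$.

By induction, each of the remaining $a-1$ corrections interpolates values of size at most $C(b_k+\xi)$. Each is therefore bounded by $C(b_k+\xi)$, and its derivatives of order $a$ are bounded by $C2^{ka}(b_k+\xi)$. This proves Part 1 and shows that $M_1\le C2^{ka}(b_k+\xi)$.

On $Q'$, the polynomial $P_Q$ is within $CM_12^{-k'a}\le C(b_{k'}+\xi)$ of its Taylor polynomial of degree $a-1$. The function $g$ is within $b_{k'}$ of its own Taylor polynomial. Part 2 follows. ∎

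### A.3 Proof of Theorem 5

The cells of depth $k$ in a block have at most $\sum_r(r+1)^D2^{(k-r^3-m)D}\le2\cdot2^{(k-m)D}$ distinct nodes. The fit therefore runs at most $4\cdot2^{(j-m)D}$ line-searches and uses at most $2^{-mD}n/4$ labels. The screening uses $2\cdot2^{(J-m)D}\le2^{-mD}n/4$ labels.

Since $(\lambda/\Delta)^{D/\alpha}=n\Delta^{2\nu}/\ell$ and $b_{j^*-1}>\Delta$, we have

$$n2^{-j^*D}\ge2^{-D}\ell\Delta^{-2\nu}. \tag{4}$$

Moreover $j^*\sim\log_2n/(2\alpha\nu+D)$ and $J\sim\log_2n/D$, so $2m\le j^*\le J-R$. Below, $q=28Le^{-u}\le e^{-18\ell}$.

**Part 1.** By (4), there is $\epsilon^*\in G$ with $\Delta\le\epsilon^*\le C\Delta$ and $C_2u(\epsilon^*)^{-2\nu}\le n2^{-j^*D}/16$. Let $\tau^*$ be the smallest element of $G$ exceeding $C_1(\Delta+\epsilon^*)$.

Fix $x$, and let $Q_k$ be the cell of depth $k$ containing it. The cells $Q_{2m},\dots,Q_{j^*}$ have at most $2L^2$ nodes in total. Except with probability $2L^4q$, Theorem 6(1) holds at all of these nodes. In that case the cells are all fitted, and Proposition 2 gives $|h-g|<\tau^*$ on $Q_{j^*}$.

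Given such a fit, the variables $V^\pm$ in $Q_{j^*}$ are independent with nonpositive means. Each subcell of $Q_{j^*}$ thus raises an alarm with probability at most $2e^{-u}$. The cells whose alarm could flag a cell containing $x$ all lie in $Q_{j^*}$, and there are at most $2L^2$ of them. The total probability is at most $2L^4q+4L^2e^{-u}\le L^{-8}$.

**Part 2.** Let $Q_k$ be the ancestor of $Q$ of depth $k$. By Theorem 6(2), except with probability $2L^2q^i$, every node of $Q_{2m},\dots,Q_j$ that returns $w=\epsilon$ has error at most $2^{i+1}\tau$. Condition on a fit with this property, and put $B=C_1(\Delta+2^{i+1}\tau)$. We may assume that $Q_{\min(j,j^*)}$ is fitted, since otherwise it is flagged.

*Case 1: $j\ge j^*$.* On $Q$ we have $h=P_{Q_k}$ for some fitted $Q_k$ with $k\ge j^*$. Hence $\sup_Q|h-g|\le B$.

*Case 2: $j<j^*$.* Here $h=P_{Q_j}$ on $Q_j$. By Proposition 2(2), on $Q_{j^*}$ the function $h-g$ is within $B$ of a polynomial $\pi$ of degree less than $a$.

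Let $y=A2^i\Delta$, where the constant $A$ is chosen below. We take $C_3\ge A$, so that $y\le1$. Suppose that

$$\sup_Q|h-g|>3B+2\tau+2y. \tag{5}$$

Then $\sup_{Q_{j^*}}|\pi|>2(B+\tau+y)$. Let $s=\lceil\log_2(4a^2D)\rceil$, which is at most $R$. Let $Q'\subset Q_{j^*}$ be a cell of depth $j^*+s$ whose closure contains a maximizer of $|\pi|$.

By Markov's polynomial inequality, $\pi$ keeps its sign and at least half of its maximal absolute value on $Q'$. Thus either $h+\tau\le g-y$ throughout $Q'$, or $h-\tau\ge g+y$ throughout $Q'$. By (1), one of $V^+$ and $V^-$ has mean at least $2cy^\nu$ at every center in $Q'$.

By (4), the number of these centers is $p=2^{(J-j^*-s)D}\ge\ell\Delta^{-2\nu}/C$. Since $\inf_i4^{i\nu}/i>0$, we can choose $A$ such that $pc^2y^{2\nu}\ge2iu$ for all $i\ge1$. The alarm threshold $\sqrt{2pu}$ is then at most $pcy^\nu$. So $Q'$ raises an alarm, and $Q_{j^*}$ is flagged, except with probability $\exp(-pc^2y^{2\nu}/2)\le e^{-iu}$.

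For $C_3$ large, the right side of (5) is at most $C_32^i(\tau+\Delta)$. Finally, $2L^2q^i+e^{-iu}\le e^{-i\ell}$. ∎

### A.4 Proof of Theorem 1 and Corollary 1

**Selection and budget.** There are at most $L^6$ candidates, so Step 1 uses at most $L^6\lceil L^{19}\rceil2^{-m}n\le n/4$ labels.

For each candidate, let $\mu$ be the expected volume of the flagged region in a run on all blocks. The pilot average is a mean of independent $[0,1]$-valued variables with expectation $\mu$. Except with probability $2L^6e^{-2L^3}$, all these averages are within $L^{-8}$ of their expectations. The candidate of Theorem 5(1) is then kept. Hence the selected candidate has $\tau\le C\Delta$ and $\mu\le3L^{-8}$.

Step 2 uses at most $n/2$ labels, and its $2^{mD}\ge L^{19}$ blocks are processed independently. Except with probability $e^{-2L^3}$, the flagged volume is therefore at most $4L^{-8}$. Step 3 then uses at most $2L\cdot4L^{-8}\cdot L^5n\le n/4$ labels.

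Step 3 runs at most $Ln$ line-searches. Theorem 6(1) holds for all of them except with probability $28L^4ne^{-2L^3}$. The exceptional events listed so far have total probability at most $e^{-L^3}$, and we work outside them.

**Effect of the repair.** Fix $x\in Q$, and let $Q_k$ be the ancestors of $Q$. Suppose $Q_k$ is repaired, with $k\ge j^*$. By Proposition 2 and $R\ge C_1$, the point $g(x)$ is within $C_1\Delta$ of the interval on which we project.

The projection of $\hat g(x)$ lies between $\hat g(x)$ and the point of the interval nearest to $g(x)$. So an error $e$ becomes at most $\max(e,C_1\Delta)$.

If $k=j^*$, then by (4) the budget per node is at least

$$2^{-D}L^4\Delta^{-2\nu}\ge2C_2L^3\big(\Delta/(2R)\big)^{-2\nu}.$$

Hence $w_{Q_k}\le\Delta/R$, and the error just after this projection is at most $(C_1+2)\Delta$.

It follows that if $Q$ has a flagged ancestor of depth at most $j^*$, the final error on $Q$ is at most $(C_1+2)\Delta$. Otherwise only ancestors deeper than $j^*$ are repaired, and the final error is at most $\max(\sup_Q|h-g|,\,C_1\Delta)$.

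Theorem 5(2), applied conditionally on Step 1, now proves Theorem 1 when $C_32^i\Delta\le1$. For larger $i$ the claim is trivial, since the error never exceeds $1$.

**The corollary.** The moment bounds follow by integrating the tail. After enlarging $C_0$, Assumption 3 holds for all $s>0$. With $C$ as in Theorem 1, the band $|t-g(x)|\le2C\Delta$ contributes $O(\Delta^{\kappa'})$ to the excess risk. Let $\mathcal E'$ be the contribution of the remaining points.

A point $(x,t)$ is misclassified only if $|\hat g(x)-g(x)|\ge|t-g(x)|$. Apply Fubini's theorem on the shells $C2^i\Delta<|t-g(x)|\le C2^{i+1}\Delta$ to get

$$\mathbb E\,\mathcal E'\le e^{-L^3}+\sum_{i\ge1}C_0(C2^{i+1}\Delta)^{\kappa'}(\delta/L)^i\le C'\delta\Delta^{\kappa'}. \tag{6}$$

This gives the bound in expectation. It also gives $\mathbb P(\mathcal E'>C'\Delta^{\kappa'})\le\delta$. ∎

### A.5 Proof of Proposition 1

Let $\epsilon=An^{-\beta}$ and $y_s=(3/4)^s$. Let $k$ and $S$ be the smallest integers with $2^{-k\alpha}\le\epsilon$ and $y_S\le\epsilon$. As in [4], on each cell of depth $k$ we interpolate threshold estimates at equispaced points, here with degree $\lceil\alpha\rceil$.

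To estimate a threshold, start from the interval $[0,1]$. At step $s=0,\dots,S-1$, query its midpoint $\lceil(S-s)^2c^{-2}(y_s/4)^{-2\nu}\rceil$ times. Discard the top quarter of the interval if most labels are $1$, and the bottom quarter otherwise. Return the final midpoint $T$.

Each threshold costs at most $C\epsilon^{-2\nu}$ labels. The total is at most $C\epsilon^{-1/\beta}$, which is at most $n$ for $A$ large.

The threshold can be discarded at step $s$ only if it is at least $y_s/4$ from the midpoint and the vote is wrong. This has probability at most $e^{-2(S-s)^2}$, and the final error is then at most $y_s$. Hence

$$\mathbb E|T-g|^p\le y_S^p+\sum_{s<S}y_s^pe^{-2(S-s)^2}\le C_p\epsilon^p.$$

The interpolation operator has bounded norm and reproduces the Taylor polynomial of $g$. So the same moment bound holds for $\hat g(x)-g(x)$ at every $x$. Taking $p=\kappa'+1$ gives

$$\mathbb P(|\hat g(x)-g(x)|>2^i\epsilon)\le C2^{-i(\kappa'+1)}.$$

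Summing over shells as in (6) completes the proof. ∎

### A.6 Proof of Theorem 2

**The problems.** Let $\omega(s)=\operatorname{sign}(s)|2s|^\nu$ and $\eta_0(x,t)=\frac12+c\,\omega(t-\frac12)$.

Fix a function $\chi:\mathbb R\to[0,1]$ that vanishes outside $(0,1)$ and is smooth inside. We require $\chi(y)\ge\min(y,1-y)$ on $(0,1)$, with equality near both ends. We also require $\chi=1$ on an interval of length $0.99^{1/D}$.

For a cell $Q$ of depth $k$ with lower corner $x^Q$, a height $\rho$ and a sign $\sigma\in\{-1,1\}$, put

$$\psi(x)=\rho\prod_{i=1}^D\chi\big(2^k(x_i-x^Q_i)\big)^{\alpha},\qquad g=\tfrac12+\sigma\psi .$$

The *core* of $Q$ is the set where $\psi=\rho$. It fills at least $99\%$ of $Q$.

The function $y\mapsto\max(y,0)^\alpha$ is $\alpha$-Hölder on $[-1,1]$, uniformly over $\alpha\in[\alpha_-,\alpha_+]$. By scaling, there is $c_0\in(0,1/4]$ such that $g\in\Sigma(\lambda,\alpha)$ whenever $\alpha$ is in this range and $\rho\le c_02^{-k\alpha}$. Define

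$$\eta_{Q,\sigma}(x,t)=\begin{cases}\frac12+c\,\omega(t-g(x))&\text{if }|t-\frac12|\le2\psi(x),\\ \eta_0(x,t)&\text{otherwise.}\end{cases}$$

In the second case, $t-g(x)$ has the sign of $t-\frac12$, and their ratio lies in $[\frac12,\frac32]$. Hence Assumption 1 holds, and

$$c|t-g(x)|^\nu\le|\eta_{Q,\sigma}(x,t)-\tfrac12|\le4^\nu c|t-g(x)|^\nu .$$

The functions $\eta_{Q,\sigma}$ and $\eta_0$ differ only above $Q$, and by at most $(6\rho)^\nu$. For small $\rho$, both lie in $[\frac14,\frac34]$ wherever they differ. Write $\mathbb P_{Q,\sigma}$ and $\mathbb P_0$ for the corresponding laws of the whole experiment. We may assume that the strategy makes exactly $n$ queries.

**The scales.** Let $\theta=\ell/4800$. At depth $k$, use the height $\rho_k$ given by

$$\gamma_k:=(6\rho_k)^\nu=\sqrt{\theta2^{kD}/n}, \tag{7}$$

and the smoothness $\alpha_k$ given by $\rho_k=c_02^{-k\alpha_k}$.

Let $\bar\alpha=(\alpha_-+\alpha_+)/2$. Let $\mathcal K$ consist of the first $m=\lceil\sqrt L\rceil$ integers above $\log_2n/(2\bar\alpha\nu+D)$. Uniformly over $k\in\mathcal K$,

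$$\alpha_k=\frac{\log_2n-kD+O(\log L)}{2\nu k}\longrightarrow\bar\alpha .$$

So $\alpha_k\in[\alpha_-,\alpha_+]$ for large $n$. Eliminating $2^k$ between the two definitions gives

$$\rho_k\asymp(\ell/n)^{\beta(\alpha_k)}. \tag{8}$$

Let $E_{x,\sigma}$ be the event $\{\hat f(x,\frac12)=(1+\sigma)/2\}$. For $x$ in the core of $Q$, this event means that $(x,\frac12)$ is misclassified under $\eta_{Q,\sigma}$.

We claim that there are $k\in\mathcal K$, a cell $Q$ of depth $k$ and a sign $\sigma$ such that

$$\mathbb P_{Q,\sigma}(E_{x,\sigma})\ge1.8\,\delta\quad\text{for a set of core points }x\text{ of positive volume.} \tag{9}$$

**Case 1: $\delta\ge1/L$.** In this case $e^{600\theta}\le L^{1/4}$. Fix $x$ and $\sigma$, and let $Q_k(x)$ be the cell of depth $k$ containing $x$. Let $N_k(i)$ count how many of the first $i$ queries lie above $Q_k(x)$. Define

$$\zeta_x=\max\{i\le n:\ N_k(i)\le100\,n2^{-kD}\text{ for all }k\in\mathcal K\}.$$

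The location of query $i+1$ is determined by the first $i$ labels and the internal randomness. So $\zeta_x$ is a stopping time.

If $\zeta_x<n$, then $x$ lies in a cell that receives more than $100n$ queries per unit volume. The maximal such cells are disjoint, so on every run their total volume is at most $1/100$. Therefore

$$\int\mathbb P_0(\zeta_x<n)\,dx\le0.01. \tag{10}$$

Let $Z_k(i)$ be the likelihood ratio of $\mathbb P_{Q_k(x),\sigma}$ to $\mathbb P_0$ after $i$ labels, and let $\mu_k=\eta_{Q_k(x),\sigma}-\eta_0$. Take $k\le k'$.

Under $\mathbb P_0$, each query multiplies $Z_kZ_{k'}$ by a random factor. Its conditional mean is $1$, unless both $\mu_k$ and $\mu_{k'}$ are nonzero at the queried point. In that case the query lies above $Q_{k'}(x)$, and the conditional mean is

$$1+\frac{\mu_k\mu_{k'}}{\eta_0(1-\eta_0)}\le e^{6\gamma_k\gamma_{k'}}.$$

Thus $Z_kZ_{k'}\exp(-6\gamma_k\gamma_{k'}N_{k'})$ is a supermartingale. By optional stopping, (7) and convexity of the exponential,

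$$\mathbb E_0[Z_k(\zeta_x)Z_{k'}(\zeta_x)]\le\exp\big(600\,\theta\,2^{-(k'-k)D/2}\big)\le1+2^{-(k'-k)/2}e^{600\theta}.$$

Let $\bar Z=m^{-1}\sum_{k\in\mathcal K}Z_k(\zeta_x)$, which has mean $1$. Since $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$, we obtain

$$\mathbb E_0(\bar Z-1)^2\le6e^{600\theta}/m\le6L^{-1/4}.$$

Consequently, for every event $E$,

$$\frac1m\sum_{k\in\mathcal K}\mathbb P_{Q_k(x),\sigma}(E)\ge\mathbb E_0\big[\bar Z\,\mathbf 1_{E\cap\{\zeta_x=n\}}\big]\ge\mathbb P_0(E)-\mathbb P_0(\zeta_x<n)-3L^{-1/8}.$$

Take $E=E_{x,\sigma}$ and average over $x$ and $\sigma$. The events $E_{x,1}$ and $E_{x,-1}$ are complementary, so by (10) the right side averages to at least $0.48$. Discarding the points outside the cores loses at most $0.01$. Hence there are $k\in\mathcal K$, a cell $Q$ of depth $k$ and a sign $\sigma$ with

$$2^{kD}\int_{\mathrm{core}(Q)}\mathbb P_{Q,\sigma}(E_{x,\sigma})\,dx\ge0.47. \tag{11}$$

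Since $\delta\le1/4$, this implies (9).

**Case 2: $\delta<1/L$.** Fix $k\in\mathcal K$. Choose a cell $Q$ of depth $k$ that receives at most $n2^{-kD}$ queries in $\mathbb P_0$-expectation. By the chain rule and (7), $\mathrm{KL}(\mathbb P_0\|\mathbb P_{Q,\sigma})\le6\theta$ for both signs.

For any two laws and any event $E$, the data processing inequality gives

$$\mathbb P(E)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P'(E)\ge\tfrac14e^{-2\,\mathrm{KL}(\mathbb P\|\mathbb P')}. \tag{12}$$

For one of the two signs, $\mathbb P_0(E_{x,\sigma})\ge1/2$ on at least half of the core. At those points,

$$\mathbb P_{Q,\sigma}(E_{x,\sigma})\ge\tfrac14e^{-\ell/400}\ge\tfrac14\delta^{1/200}\ge1.8\,\delta.$$

This proves (9).

**The marginal.** Take $x$ as in (9), and let $z=(x,\frac12)$. Let $U$ be the uniform distribution on $\{t\ge7/8\}$, a region farther than $\Delta_0$ from the boundary. Let $\mathbb P_X$ put mass $w$ on $z$ and spread the remaining mass according to $U$. This choice does not affect the law of the experiment. Put $c_1=\min(1,2^{-\nu}C_0)$.

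- If $\kappa'\ge\nu$, take $w=c_1\rho_k^{\kappa'-\nu}$. Here $|2\eta_{Q,\sigma}(z)-1|=2c(2\rho_k)^\nu$.
- If $\kappa'<\nu$, choose $x$ so that $z$ is almost surely never queried under $\mathbb P_{Q,\sigma}$. This excludes only countably many $x$. Reset $\eta_{Q,\sigma}(z)$ to $f^*(z)$ and take $w=c_1\rho_k^{\kappa'}$. The change preserves Assumptions 1 and 2 and the law of the experiment.

In both cases, misclassifying $z$ costs between $c''\rho_k^{\kappa'}$ and $C_0\rho_k^{\kappa'}$, for a constant $c''>0$. Since $z$ is at distance $\rho_k$ from the boundary, Assumption 3 holds. The theorem follows from (8) and (9).

For a classifier of the form $\mathbf 1\{t\ge\hat g(x)\}$, the event $E_{x,\sigma}$ also implies $|\hat g(x)-g(x)|\ge\rho_k$. This gives the pointwise bound.

Finally, suppose the strategy receives $n^A$ unlabeled points, with $A<(\kappa'-\nu)\beta(\alpha_-)$. Apply the argument to the strategy obtained by drawing these points from $U$. Under $\mathbb P_X$, all of them come from $U$ with probability at least $1-n^Aw$, which tends to $1$. The error probability is thus at least $1.8\,\delta(1-o(1))>\delta$. ∎

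### A.7 Proof of Theorem 3

Take $\delta=1/4$, and take $(k,Q,\sigma)$ as in (11). Let $\alpha=\alpha_k$ and $\kappa'=\nu+1/\alpha$.

On the support of $\mathbb P_X$, the distance to the boundary is $\psi(x)$, and $|2\eta_{Q,\sigma}-1|=2c(2\psi(x))^\nu$. Since $\chi(y)\ge\min(y,1-y)$, the set $\{0<\psi\le s\}$ has length at most

$$2\cdot2^{-k}(s/\rho_k)^{1/\alpha}=2(s/c_0)^{1/\alpha}.$$

Assumption 3 therefore holds whenever $C_0\ge2^{\nu+1}c_0^{-1/\alpha_-}$.

Let $F\in[0,1]$ be $2^k$ times the length of the misclassified part of the core. By (11), $\mathbb EF\ge0.47$, so $\mathbb P(F\ge0.2)\ge1/3$. On this event,

$$\mathcal E(\hat f)\ge0.2\cdot2^{-k}\cdot2c(2\rho_k)^\nu\ge0.4\,c\,\rho_k^{\kappa'}.$$

We conclude by (8). ∎

### A.8 Proof of Theorem 4

Write $\beta_\pm=\beta(\alpha_\pm)$. Use the construction of A.6 with $\alpha=\alpha_-$, and take $\theta=\kappa'(\beta_+-\beta_-)L/24$ in (7). Let $k$ be the largest integer with $\rho_k\le c_02^{-k\alpha_-}$. Then $\rho_k\asymp(L/n)^{\beta_-}$.

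Some cell $Q$ of depth $k$ contains at most $n2^{-kD}$ of the points $x_1,\dots,x_n$. Because this count is deterministic, $\mathrm{KL}(\mathbb P_{Q,1}\|\mathbb P_0)\le6\theta$.

Take $x$ in the core of $Q$, and let $z=(x,\frac12+\rho_k/2)$. Under both $\eta_0$ and $\eta_{Q,1}$, this point is at distance $\rho_k/2$ from the boundary and has $|2\eta(z)-1|=2c\rho_k^\nu$. Its Bayes label is $1$ under $\eta_0$ and $0$ under $\eta_{Q,1}$.

Give $z$ mass $c_2\rho_k^{\kappa'-\nu}$ for a small constant $c_2$, and spread the remaining mass according to $U$. The two problems then belong to $\mathcal P(\alpha_+,\kappa,\kappa')$ and $\mathcal P(\alpha_-,\kappa,\kappa')$ respectively. In both, an error at $z$ costs a constant times $\rho_k^{\kappa'}$.

If $\mathbb P_{Q,1}(\hat f(z)=1)\ge1/2$, the claim holds with $\alpha_-$. Otherwise (12) gives $\mathbb P_0(\hat f(z)=0)\ge\frac14e^{-12\theta}$. The expected excess risk under $\eta_0$ is then at least a constant times $n^{-\kappa'(\beta_-+\beta_+)/2}$. For large $n$ this exceeds $(L/n)^{\kappa'\beta_+}$, so the claim holds with $\alpha_+$. ∎
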